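# A One-Identity Proof that Mixed Kantian Equilibria Are NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Istrate proved that it is NP-hard to decide whether the two players of a symmetric game can reach a given payoff by independently playing the same mixed action. That proof rests on the Motzkin–Straus theorem. We give a direct reduction from 3-SAT whose only calculation is completing a square. Like the original, it needs only common-payoff games with payoffs 0 and 1. The game is the classical clause–literal graph; what we simplify is its analysis. The same identity decodes mixed actions within $1/(18m^2)$ of the target payoff, where $m$ is the number of clauses. We also record a short proof that, for rational payoffs, the problem is in NP, which is a special case of a theorem of Vavasis.

## 1 Introduction

A Nashian agent asks what it should do when the behavior of the others is held fixed. A *Kantian* agent asks which behavior would serve it best if everybody adopted it. The second question underlies Hofstadter's superrationality [7] and Roemer's theory of Kantian optimization [15]. If it is to guide artificial agents, they must be able to compute the answer.

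Istrate [8, Theorem 2] showed that, once randomization is allowed, this is NP-hard already for two-player symmetric games. The theorem is the computational basis for that paper's doubts about a general, practical notion of Kantian equilibrium. Its proof is brief because it delegates the work to Motzkin and Straus [13]: for a graph with adjacency matrix $A$ and clique number $\omega$, the maximum of $x^TAx$ over probability vectors is $1-1/\omega$. The hard half of that formula is usually proved by moving probability between nonadjacent vertices until the support becomes a clique.

The purpose of this paper is to remove that step. We address three questions.

1. *Does the hardness theorem need the Motzkin–Straus theorem, or the argument behind it?* It needs neither. Let each player name one of the $m$ clauses of a formula, together with a literal of that clause. The players lose if they name the same clause or opposite literals, and win otherwise. If they draw independently from the same distribution, which selects clause $i$ with probability $p_i$, then
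$$\Pr[\text{loss}]=\frac1m+\sum_{i=1}^m\Big(p_i-\frac1m\Big)^2+\Pr[\text{different clauses, opposite literals}].$$
A loss probability of $1/m$ therefore requires visiting every clause and never contradicting oneself. **A mixed action that meets the target already contains a satisfying assignment in its support, so it never has to be modified.**

2. *Does the simpler argument tolerate errors?* Yes. For 3-CNF formulas the same identity handles any additive error below $1/(18m^2)$.

3. *Is the problem in NP?* This is listed as open in [8]. For rational payoffs the answer is yes, by a general theorem of Vavasis [16]. We include a direct argument.

Section 2 fixes the definitions. Section 3 describes the game and states the identity (Lemma 1) and the hardness theorem (Theorem 1). Section 4 treats the other two questions, and Section 5 concludes. Related work and complete proofs are in the Appendix. The proof of Theorem 1 consists of Definition 2 and Appendices B and C.

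## 2 Preliminaries

A *two-player symmetric game* $G$ is given by a finite nonempty action set and a square rational matrix $A$ indexed by it. When the players choose $a$ and $b$, they receive $A_{ab}$ and $A_{ba}$, respectively. The game has *common payoffs* if $A=A^T$.

We write $\Delta_G$ for the set of probability distributions on actions, called *mixed actions*. The *support* of $x\in\Delta_G$ is $\{a:x_a>0\}$. If both players draw independently from $x$, each has expected payoff
$$U(x)=x^TAx .$$

**Definition 1** ([8]). A *mixed Kantian equilibrium* of $G$ is a maximizer of $U$ over $\Delta_G$.

**Example 1.** Suppose there are $m$ actions, and both players get 1 if their actions differ and 0 otherwise. Every pure action, adopted by both, pays 0. In general $U(x)=1-\sum_i x_i^2$, so the unique mixed Kantian equilibrium is the uniform distribution, with payoff $1-1/m$. Punishing collisions thus forces Kantian agents to use every action.

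A *literal* is a Boolean variable or its negation; the literals $v$ and $\neg v$ are *opposite*. A *3-CNF formula* is a conjunction $\Phi=C_1\wedge\dots\wedge C_m$ of $m\ge1$ clauses, each a disjunction of one, two or three literals. The only outside result used for Theorem 1 is that 3-SAT, the problem of deciding whether such a formula is satisfiable, is NP-complete [5, 9].

## 3 Intractability from a Single Identity

In this section we turn the game of Example 1 into a test for satisfiability. Its actions become clauses, and a player who names a clause must also give a reason why it is true.

### 3.1 The Clause Game

**Definition 2.** The *clause game* $G_\Phi$ of a 3-CNF formula $\Phi$ has as actions the pairs $(i,\ell)$, where $\ell$ is a literal of $C_i$. A profile $\big((i,\ell),(j,\ell')\big)$ is

- a *collision* if $i=j$;
- a *contradiction* if $i\ne j$ and $\ell,\ell'$ are opposite.

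Both players get 0 at a collision or a contradiction, and both get 1 at every other profile.

**Example 2.** For $\Phi=(v\vee w)\wedge(\neg v)$ the clause game is:

| | $(1,v)$ | $(1,w)$ | $(2,\neg v)$ |
|---|---|---|---|
| $(1,v)$ | 0, 0 | 0, 0 | 0, 0 |
| $(1,w)$ | 0, 0 | 0, 0 | 1, 1 |
| $(2,\neg v)$ | 0, 0 | 1, 1 | 0, 0 |

Its mixed Kantian equilibrium is $\frac12(1,w)+\frac12(2,\neg v)$, which spells out the satisfying assignment.

**Lemma 1.** *Let $x$ be any mixed action of $G_\Phi$. Let $p_i=\sum_{\ell\in C_i}x_{(i,\ell)}$, and let $q$ be the probability that two independent draws from $x$ form a contradiction. Then*
$$U(x)=1-\frac1m-\sum_{i=1}^m\Big(p_i-\frac1m\Big)^2-q. \tag{1}$$

### 3.2 The Hardness Theorem

The sum of squares and the probability $q$ in (1) are nonnegative, and they can be made to vanish together exactly when $\Phi$ is satisfiable. This gives Istrate's theorem.

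**Theorem 1.** *The problem MIXED KANTIAN EQUILIBRIUM below is NP-hard, even for common-payoff games with payoffs in $\{0,1\}$ and zero diagonal, and levels of the form $r=1-1/m$ with $m$ a positive integer.*

> INPUT: The matrix of a two-player symmetric game $G$, and a rational number $r$.
>
> TO DECIDE: Does some $x\in\Delta_G$ satisfy $U(x)\ge r$?

These restrictions are the ones satisfied by the reduction in [8], so the simpler proof gives hardness for the same class of instances.

## 4 Approximation and Membership in NP

The two results of this section are not needed for Theorem 1. Since (1) is an identity, it also describes mixed actions that narrowly miss the target.

**Theorem 2.** *Let $\Phi$ be a 3-CNF formula with $m$ clauses, and let $x$ be a mixed action of $G_\Phi$ with*
$$U(x)>1-\frac1m-\frac1{18m^2}.$$
*For each $i$ let $(i,\ell_i)$ be a most probable action among those of clause $i$. Then no two of $\ell_1,\dots,\ell_m$ are opposite, and making them all true satisfies $\Phi$.*

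*Consequently, unless P = NP, no algorithm finds a mixed action within an additive $\varepsilon$ of optimal in time polynomial in the size of the game and $1/\varepsilon$.*

The last consequence is well known from the Motzkin–Straus formula. We include it to show that it survives the simplification.

For membership in NP, the support of an equilibrium serves as a certificate.

**Theorem 3** (a special case of [16]). *MIXED KANTIAN EQUILIBRIUM, with rational data written in binary, is in NP. Hence, by Theorem 1, it is NP-complete.*

## 5 Conclusions

The hardness of mixed Kantian equilibria has an elementary explanation. Two independent copies of one strategy can check that it is spread over all the clauses, and that it is consistent. A game with payoffs 0 and 1 performs both checks at once.

Our argument does not reprove the Motzkin–Straus formula. In particular, it does not compute the optimal payoff of $G_\Phi$ when $\Phi$ is unsatisfiable. The saving comes from the fact that the hardness theorem never needs this value.

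## Appendix

### A Related Work

We mention only the work closest to the proof.

The theorem is due to Istrate [8]. It concerns the problem known in optimization as *standard quadratic programming* [2]. Traced back to satisfiability, with the usual proof of the Motzkin–Straus theorem [13] written out, the argument in [8] has three parts:

1. the reduction from satisfiability to CLIQUE through the clause–literal graph [9];
2. an inductive or extremal argument showing that any distribution can be replaced by one that is supported on a clique and is at least as good;
3. a sum-of-squares bound on that clique.

The matrix of $G_\Phi$ is the adjacency matrix of Karp's graph, and the square completed in Lemma 1 is the familiar one from part 3. We claim neither as new. Our contribution is to apply it to the total probabilities of the clauses, keeping $q$ as an exact remainder, so that part 2 disappears. We know of no earlier written account of this shortcut, although an observation so elementary may have been made before.

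The closest recent work is by Miri, Emami and Wang [12, Proposition 4.4]. They encode satisfiability as a quadratic program on the simplex using the same graph. Their analysis goes through a regularized Motzkin–Straus theorem [12, Theorem 3.1], whose proof contains part 2 under the name "support purification". A different route starts from SUBSET SUM, as in Murty and Kabadi [14] and in Chen and Xia [3], who obtain hardness with a single negative eigenvalue. Those reductions use large coefficients, so they do not directly give the 0/1 case.

Forcing a witness to be uniformly spread and then testing its consistency is also an established idea. It appears in the satisfiability game of Conitzer and Sandholm [4] for Nash equilibria, and in the quantum protocol with two unentangled proofs of Blier and Tapp [1].

Finally, Vavasis [16] proved that the decision version of rational quadratic programming is in NP; the application to the simplex is noted in [3]. The first-order condition in Appendix E is the standard link between such programs and symmetric Nash equilibria; see [11] and [6, Lemma 2].

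### B Proof of Lemma 1

The draws are independent, so a collision has probability $\sum_i p_i^2$. Collisions and contradictions are disjoint events, hence $U(x)=1-\sum_i p_i^2-q$. Since $\sum_i p_i=1$, we have $\sum_i p_i^2=\frac1m+\sum_i\big(p_i-\frac1m\big)^2$. ∎

### C Proof of Theorem 1

Map $\Phi$ to the instance $(G_\Phi,\,1-1/m)$. The game has at most $3m$ actions and is built in polynomial time. Its matrix is symmetric, with 0/1 entries and zero diagonal. By (1),
$$U(x)\ge 1-\tfrac1m\quad\Longleftrightarrow\quad p_1=\dots=p_m=\tfrac1m\ \text{ and }\ q=0 .$$

Suppose some assignment satisfies $\Phi$. Choose a true literal $\ell_i$ in each $C_i$, and let $x$ be uniform on the $m$ actions $(i,\ell_i)$. Then every $p_i$ is $1/m$, and $q=0$ because two true literals are never opposite.

Conversely, suppose every $p_i$ is $1/m$ and $q=0$. Since $p_i>0$, we can choose for each $i$ an action $(i,\ell_i)$ of positive probability. Since $q=0$, no two of the $\ell_i$ are opposite. So some assignment makes them all true, and it satisfies every clause. ∎

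**Remark.** One can equally start from an instance $(g,k)$ of CLIQUE with $1\le k\le|V(g)|$, as [8] does. Take the actions $(i,v)$ with $1\le i\le k$ and $v\in V(g)$. Call $\big((i,v),(j,w)\big)$ a collision if $i=j$, and a contradiction if $i\neq j$ and $vw$ is not an edge (which includes $v=w$). Identity (1) holds with $m=k$, by the same proof. As above, the payoff $1-1/k$ is attainable exactly when there are pairwise adjacent vertices $v_1,\dots,v_k$.

### D Proof of Theorem 2

By (1) and the hypothesis,
$$\sum_{i=1}^m\Big(p_i-\frac1m\Big)^2+q<\frac1{18m^2}. \tag{2}$$
Thus $|p_i-\frac1m|<\frac1{2m}$, and so $p_i>\frac1{2m}$, for every $i$. A clause has at most three literals, so $x_{(i,\ell_i)}>\frac1{6m}$. If $\ell_i$ and $\ell_j$ were opposite, then counting both orders of the two draws would give
$$q\ge 2\,x_{(i,\ell_i)}\,x_{(j,\ell_j)}>\frac1{18m^2},$$
contrary to (2). Hence the $\ell_i$ can all be made true, which satisfies $\Phi$.

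Given an approximation algorithm as in the statement, run it on $G_\Phi$ with $\varepsilon=1/(20m^2)$. Extract the literals $\ell_i$, and accept if no two are opposite. Acceptance implies that $\Phi$ is satisfiable. Conversely, if $\Phi$ is satisfiable then the payoff $1-1/m$ is attainable by Appendix C, so the first part guarantees acceptance. This decides 3-SAT in polynomial time. ∎

### E Proof of Theorem 3

We use the fact that feasibility of a finite system of rational linear inequalities is decidable in polynomial time [10].

Put $B=(A+A^T)/2$, so that $U(y)=y^TBy$. A certificate is a set $S$ of actions. The verifier accepts if the following linear system in $y$ is feasible:
$$y\in\Delta_G,\qquad y_a=0\ \ (a\notin S),\qquad (By)_a\ge r\ \ (a\in S). \tag{3}$$
Any solution has $U(y)=\sum_{a\in S}y_a(By)_a\ge r$, so only positive instances are accepted.

For a positive instance, let $x$ maximize $U$ on the compact set $\Delta_G$, and let $S$ be its support. Write $e_a$ for the unit vector of action $a$. For $a,b\in S$, the point $x+t(e_a-e_b)$ lies in $\Delta_G$ whenever $|t|$ is small. The derivative of $U$ along this line at $t=0$ is $2\big((Bx)_a-(Bx)_b\big)$, and it must vanish. So $(Bx)_a$ has the same value for all $a\in S$. That value is $\sum_{a\in S}x_a(Bx)_a=U(x)\ge r$, so $x$ solves (3). ∎
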